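\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array,enumitem,xcolor}
\usepackage[round,authoryear]{natbib}
\usepackage{caption}
\usepackage[colorlinks=true,linkcolor=blue!40!black,citecolor=blue!40!black,urlcolor=blue!40!black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rb}{\bar r}
\newcommand{\RR}{\mathcal R}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}
\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=3pt}
\title{Eligibility Beliefs and the Value of Certification:\\ A Short Proof}
\author{Claude}
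\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A subsidised adoption may say little about what the adopter knows. Lukyanov and Zolotarev (2026) determine when certifying the eligibility of some users strictly improves on both opacity and full disclosure, and they rank the optimal programme sizes in that case. Their model has two users who adopt when indifferent, a binary state and signal, a rebate for the early user only, and strictly convex administrative costs. We give a shorter, self-contained proof of their entire main theorem under the same assumptions. We write welfare in terms of the belief about eligibility, whose mean is coverage itself. Linear inequalities then bound all reporting rules at once. When imitation of eligible users is socially valuable, we also show that the benefit at which the opaque programme jumps is the minimum of an average cost. This formula gives the existence, uniqueness, and location of the jump together.
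\end{abstract}

\section{Introduction}\label{sec:introduction}

Someone who sees a neighbour install a new technology would like to know whether the neighbour was offered a rebate. Without one, the installation reveals good news. With a generous one, it reveals nothing. A government that keeps eligibility hidden can therefore subsidise only so many early users before later users stop following them. By naming some of the eligible users, it can subsidise more and still have the unnamed ones followed.

\citet{LZ} formalise this idea in a model with two users and positive adoption externalities. Their main result, Theorem 6, gives necessary and sufficient conditions for partial certification to beat both the best opaque programme and the best programme with full disclosure. It also places the jump in optimal opaque coverage inside the same parameter interval and orders the three optimal coverages there. Their proof first reduces arbitrary reports to certificates, classifies the joint optimum into five regimes, and studies the crossing of two value functions. In this paper, we prove the whole theorem from the primitives of their model without these three steps.

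We first change the belief in which welfare is written. Conditional on a message, the users behave as in an opaque programme whose coverage is the posterior probability of eligibility. This posterior has mean equal to actual coverage. One calculation therefore gives welfare under every report, and any linear bound in the posterior becomes a bound in coverage. In the region of interest, the optimal policy is found by maximising a single smooth function.

We then treat the opaque government as a firm deciding whether to operate. Passing the credibility threshold destroys imitation, which acts as an avoidable fixed cost. The government passes it once the benefit per unit of coverage exceeds the minimum average cost of doing so. When imitation of eligible users is socially valuable, which is the case the theorem concerns, this gives a formula for the switch. The bounds on the switch follow because a chord of a convex function has a slope between the derivatives at its ends.

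\subsection{Related literature}\label{sec:literature}

The closest work is \citet{LZ}, which contains the only earlier proof known to us. The model, the theorem, the form of the certificate, and most of our notation come from that paper. We also keep three of its short arguments, written out in full below: the reduction to one rebate amount, the passage from a unique optimum to a strict welfare gain, and the ordering of coverages by their marginal benefits. Our contribution is the shorter route between these steps and the formula for the switch.

Writing a sender's payoff as the expectation of a function of the posterior is the method of \citet{AM} and \citet{KG}. The optimal certificate has the form of the prosecutor's signal in the latter paper. Lukyanov and Zolotarev apply the method in their Proposition 8 to the belief about the technology after an adoption, whose mean is nonlinear in coverage. We apply it to the belief about eligibility given the message alone. The government then chooses a prior at a cost together with a signal, much as the schools in \citet{BC} choose investment and grading.

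Verifying a signal by an upper bound that touches the payoff at the induced posteriors is the price-function idea of \citet{DM} and \citet{DK}. Here the bounds are straight lines and no duality theorem is needed. The average-cost argument is the textbook supply rule for a competitive firm with a nonsunk set-up cost \citep[Section 5.D]{MWG}. We borrow these ideas, but the proof invokes no result from any of the works cited.

Section \ref{sec:model} sets out the model and fixes the rebate. Section \ref{sec:reporting} obtains the welfare formula and its bounds. Section \ref{sec:policy} states the theorem, whose proof is completed in Appendix \ref{app:proof}. Section \ref{sec:comparison} compares the two proofs, and Section \ref{sec:conclusion} closes the paper.

\section{Environment and the rebate}\label{sec:model}

\subsection{Users, policies, and payoffs}

An early and a late user choose in turn whether to adopt, with actions $a_E,a_L\in\{0,1\}$. Adopting pays $\theta-c$ and declining pays zero. The state $\theta$ is zero or one with equal probability. Only the early user receives a signal $S\in\{h,\ell\}$, where
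\[
 \Prb(S=h\mid\theta=1)=\Prb(S=\ell\mid\theta=0)=q,\qquad \tfrac12<c<q<1.
\]

The government commits publicly to a policy $(r,s,\pi)$. The early user is eligible, written $R=1$, with probability $r\in[0,1]$, called coverage; otherwise $R=0$. An eligible user who adopts is paid $s\geq0$. A message $m$ is drawn from a finite set according to $\pi(\cdot\mid R)$, and the pair $(R,m)$ is independent of $(\theta,S)$. The early user sees $(S,R)$ and the late user sees $(a_E,m)$. Each maximises her own expected payoff and adopts when indifferent. Thus, at histories of positive probability,
\[
 a_E=\ind\{\E[\theta\mid S]+sR\geq c\},\qquad
 a_L=\ind\{\E[\theta\mid a_E,m]\geq c\}.
\]

Each adoption has an external benefit $\eta>0$, and early adoption has a further benefit $\tau\geq0$. Public funds carry an excess burden $\lambda\geq0$. Administration costs $G(r)$, inclusive of this burden. The function $G$ is continuously differentiable and strictly convex on $[0,1]$, with $G(0)=0$ and $G'\geq0$. Welfare is
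\[
 W=\E[a_E(\theta-c+\eta+\tau)+a_L(\theta-c+\eta)]-G(r)-\lambda\E[sRa_E].
\]

\emph{Full disclosure} means $m=R$, and \emph{opacity} means that $m$ is constant. A \emph{partial certificate} sends message $u$ for every ineligible user. For an eligible user it sends $u$ with probability $\sigma\in(0,1)$ and message $e$ otherwise. We compare three problems: the joint problem, in which any report is allowed, and the two problems restricted to full disclosure and to opacity. Coverage and the rebate are chosen optimally in each.

\subsection{Fixing the rebate}

\begin{lemma}\label{lem:rebate}
In each of the three problems, requiring $s=s_0:=q+c-1$ changes neither the optimal value nor the set of optimal coverages. At this rebate the early user adopts exactly when $R=1$ or $S=h$.
\end{lemma}

\begin{proof}
The early user always adopts after $h$, and she adopts after $\ell$ exactly when $sR\geq s_0$. All rebates $s\geq s_0$ thus lead to the same actions, and $s_0$ costs the least. If $s<s_0$, then $m$ is independent of $(\theta,a_E)$ and both users act as at zero coverage. Welfare then falls short of its zero-coverage level by at least $G(r)$, which is positive unless $r=0$. At $r=0$ no rebate is paid.
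\end{proof}

From now on $s=s_0$.

\section{Eligibility beliefs and welfare}\label{sec:reporting}

\subsection{One formula for every report}

We use the constants
\begin{gather*}
 d=c-\tfrac12,\qquad \zeta=\eta-d,\qquad H=\frac{q-c+\eta}{2},\qquad
 \chi=\frac{q-c}{2d},\qquad \rb=\frac{\chi}{1+\chi}=\frac{q-c}{s_0},\\
 W_0=2H+\frac\tau2,\qquad b=\frac\tau2-(q-\tfrac12)-\lambda s_0.
\end{gather*}
Here $d,H,\chi>0$ and $0<\rb<1$. The number $\zeta$ is the social gain from imitating an eligible user and can have either sign. The timing benefit $\tau$ enters only $W_0$ and $b$.

\begin{proposition}\label{prop:welfare}
For any coverage and report, the eligibility belief $X=\Prb(R=1\mid m)$ has mean $r$, and
\begin{equation}
 W=W_0+br-G(r)+\E f(X),\qquad
 f(x)=\begin{cases}
 \zeta x,&0\leq x\leq\rb,\\
 -H(1-x),&\rb<x\leq1.
 \end{cases}\label{eq:welfare}
\end{equation}
\end{proposition}

\begin{proof}
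Iterated expectations give $\E X=r$. Condition on a message with $X=x$. The pair $(\theta,S)$ keeps its prior distribution and remains independent of $R$. Non-adoption reveals $S=\ell$, so the late user declines. Adoption arises in two ways. With probability $x$ we have $R=1$, and then $\theta-c$ has mean $-d$. With probability $(1-x)/2$ we have $R=0$ and $S=h$, and then it has mean $q-c$. The late user therefore imitates exactly when
\begin{equation}
 dx\leq(q-c)\frac{1-x}{2}
 \quad\Longleftrightarrow\quad x\leq\chi(1-x)
 \quad\Longleftrightarrow\quad x\leq\rb.\label{eq:imitation}
\end{equation}
Her conditional contribution to welfare is
\[
 \{H(1-x)+\zeta x\}\ind\{x\leq\rb\}=H(1-x)+f(x),
\]
which averages to $H(1-r)+\E f(X)$. The same two events give the early contribution $(H+\tau/2)(1-r)+(\zeta+\tau)r$. Add these, subtract the cost $G(r)+\lambda s_0r$, and use $\zeta-2H=\frac12-q$.
\end{proof}

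\subsection{Three reports and two bounds}

Under full disclosure $X\in\{0,1\}$, where $f$ vanishes. Under opacity $X=r$. For $\rb<r<1$, consider also the partial certificate with $\sigma=\chi(1-r)/r$, which lies in $(0,1)$ by \eqref{eq:imitation}. The odds of eligibility after $u$ are $r\sigma/(1-r)=\chi$, so $X\in\{\rb,1\}$. At both points $f(x)=\chi\zeta(1-x)$. The three reports thus give, in order,
\begin{equation}
\begin{aligned}
 W_T(r)&=W_0+br-G(r),\\
 W_O(r)&=W_T(r)+f(r),\\
 W_C(r)&=W_T(r)+\chi\zeta(1-r).
\end{aligned}\label{eq:three}
\end{equation}
We use the last formula to define $W_C$ on all of $[0,1]$. Note that $W_C(\rb)=W_O(\rb)$ and $W_C(1)=W_T(1)$.

If $\zeta>0$, then $f(x)\leq\zeta x$ and $f(x)\leq\chi\zeta(1-x)$ on $[0,1]$. For $x\leq\rb$ this follows from \eqref{eq:imitation}, and for $x>\rb$ from $f(x)\leq0$. Taking expectations, every policy with coverage $r$ satisfies
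\begin{equation}
 W\leq W_T(r)+\zeta r\qquad\text{and}\qquad W\leq W_C(r)
 \qquad(\zeta>0).\label{eq:bounds}
\end{equation}

\section{Coverage and the gain from certification}\label{sec:policy}

\subsection{Marginal and average costs}

Let $\RR(v)$ be the unique maximiser of $vr-G(r)$ on $[0,1]$. On $[G'(0),G'(1)]$ it is the strictly increasing inverse of $G'$, and for larger $v$ it equals one. Define
\[
 b_C=G'(\rb)+\chi\zeta,\qquad b_F=G'(1)+\chi\zeta,
\]
and, for $\rb<r\leq1$,
\begin{equation}
 A(r)=\frac{G(r)-G(\rb)}{r-\rb}+\chi\zeta+(H+\chi\zeta)\frac{1-r}{r-\rb}.\label{eq:A}
\end{equation}
When $\zeta>0$, the numbers $b_C$ and $b_F$ are the marginal costs of expanding a certified programme at $\rb$ and at one, counting lost imitation. The proof will show that $A(r)$ is the average cost of expanding an opaque programme from $\rb$ to $r$. None of these costs depends on $\tau$.

\subsection{When certification beats both alternatives}

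Write $r^*$, $r_T$, and $r_O$ for optimal coverage in the joint problem, under full disclosure, and under opacity. The following statement contains all of Theorem 6 of \citet{LZ}. It also includes the existence and uniqueness of the switch, which that theorem takes from an earlier proposition, and it adds formula \eqref{eq:switch}. As in the original, the claims about the switch concern $\eta>d$.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some policy with a partial certificate gives strictly higher welfare than both restricted optima if and only if
\begin{equation}
 \eta>d,\qquad G'(\rb)<b-\chi(\eta-d)<G'(1).\label{eq:region}
\end{equation}
When \eqref{eq:region} holds, such a policy solves the joint problem. When it fails, no policy beats both restricted optima. Given $(q,c,\eta,\lambda,G)$ with $\eta>d$, the condition describes the nonempty open interval of positive timing benefits
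\begin{equation}
 2(q-\tfrac12+\lambda s_0+b_C)<\tau<2(q-\tfrac12+\lambda s_0+b_F).\label{eq:tau}
\end{equation}

\item Let $\eta>d$. The minimum
\begin{equation}
 b^\dagger=\min_{\rb<r\leq1}A(r)\label{eq:switch}
\end{equation}
exists and satisfies $b_C<b^\dagger<b_F$. It is the unique opaque switch: $r_O$ is unique and at most $\rb$ for $b<b^\dagger$, and unique and above $\rb$ for $b>b^\dagger$. At $b=b^\dagger$ there are exactly two opaque optima, $\rb$ and the minimiser $r_h>\rb$ of $A$.

\item Under \eqref{eq:region}, the coverages $r^*$ and $r_T$ are unique, and
\begin{align*}
 b_C<b<b^\dagger&:\quad r_O=\rb<r^*<r_T\leq1,\\
 b=b^\dagger&:\quad \rb<r^*<r_T\leq r_h,\\
 b^\dagger<b<b_F&:\quad \rb<r^*<r_T\leq r_O.
\end{align*}
In the last two lines, the final inequality is strict unless $r_T=1$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:proof} gives the proof. The idea behind parts (i) and (iii) can be read from \eqref{eq:three}. Above $\rb$, all three welfare functions have the form $W_T(r)+k(1-r)$. The coefficient $k$ is $\chi\zeta$ under certification, zero under full disclosure, and $-H$ under opacity. A larger $k$ raises welfare at a given coverage below one and lowers the marginal benefit of coverage. When $\zeta>0$, certification has the largest coefficient.

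For part (ii), let $J=(H+\chi\zeta)(1-\rb)$, the drop in opaque welfare just above $\rb$. Then
\[
 A(r)+H=\frac{J+G(r)-G(\rb)}{r-\rb}.
\]
The government resembles a firm that sells the output $r-\rb$ at price $b+H$ and pays the set-up cost $J$ if it produces at all. Such a firm goes directly from zero output to the scale that minimises average cost. For example, if $\eta>d$ and $G(r)=\kappa r^2/2$ with $\kappa>0$, then
\[
 A(\rb+\Delta)=\kappa\rb-H+\frac{\kappa\Delta}{2}+\frac J\Delta,
\]
so opaque coverage jumps by $\min\{\sqrt{2J/\kappa},\,1-\rb\}$.

\section{Comparison with the original proof}\label{sec:comparison}

Both proofs are elementary. They differ in how much of the policy problem must be solved before the theorem can be deduced. Table \ref{tab:comparison} lists the steps that have been replaced; proposition numbers in its middle column refer to \citet{LZ}.

\begin{center}\begin{minipage}{\textwidth}
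\captionof{table}{Steps in the two proofs}\label{tab:comparison}
\small
\begin{tabularx}{\textwidth}{@{}P{32mm}YP{44mm}@{}}
\toprule
Task & Original proof & Present proof\\
\midrule
Arbitrary reports & Merge messages, reassign ineligible users, and solve a constrained problem in two variables (Proposition 3) & Average linear bounds on $f$\\
\addlinespace
Joint coverage & Classify the five regimes of a kinked objective (Proposition 4) & Maximise the smooth function $W_C$\\
\addlinespace
Existence and uniqueness of the switch & Close the high branch, apply the envelope theorem to two value functions, take limits as $b\to\pm\infty$, and exclude a second crossing (Proposition 5) & Factor one welfare difference, as in \eqref{eq:factor}\\
\addlinespace
Location of the switch & Use the joint optima at $b_C$ and $b_F$ to sign the difference of the value functions & Bound the chord slope in \eqref{eq:A}\\
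\bottomrule
\end{tabularx}
\end{minipage}\end{center}

One consequence is that parts (i) and (ii) of Theorem \ref{thm:main} now have independent proofs. The switch is located without knowing the joint optimum.

The original propositions also contain results that lie outside the theorem, such as optimal coverage below $\rb$ and the switch when $\eta\leq d$. We do not reprove these, nor the extensions to early mixing, delivery failures, private late information, and dispersed costs.

\section{Conclusion}\label{sec:conclusion}

The theorem of Lukyanov and Zolotarev follows from two identities. The first expresses welfare through the belief about eligibility, so that arbitrary reports can be bounded by taking expectations of linear functions. The second expresses the gain from expanding an opaque programme past the threshold as added coverage times benefit minus average cost. The first determines when certification is strictly valuable, and the second shows that the opaque jump occurs inside that region.

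\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
If $\zeta\leq0$, then $f\leq0$, so by \eqref{eq:welfare} no policy beats full disclosure at the same coverage. This proves (i) for $\eta\leq d$. Assume from now on that $\zeta>0$, so that \eqref{eq:region} reads $b_C<b<b_F$. Both restricted maxima are attained: $W_T$ is continuous, and $W_O$ is upper semicontinuous because its only discontinuity is a drop immediately to the right of $\rb$.

\medskip\noindent\emph{Part (i).}
We have $W_C'(r)=b-\chi\zeta-G'(r)$, and we apply \eqref{eq:bounds}. If $b\geq b_F$, then $W_C$ is increasing, so every policy has $W\leq W_C(1)=W_T(1)$. If $b\leq b_C$, then $W_C$ is decreasing on $[\rb,1]$. A policy with $r\geq\rb$ then has $W\leq W_C(\rb)=W_O(\rb)$, while one with $r\leq\rb$ has $W\leq W_T(r)+\zeta r=W_O(r)$. In neither case does a policy beat both restricted optima.

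If $b_C<b<b_F$, then $W_C$ has the unique maximiser $r^*=\RR(b-\chi\zeta)\in(\rb,1)$, and a partial certificate attains $W_C(r^*)$. By \eqref{eq:bounds}, a policy is jointly optimal exactly when $r=r^*$ and $\E f(X)=\chi\zeta(1-r^*)$. This last number is positive, whereas full disclosure gives zero and opacity gives $f(r^*)<0$. Hence both restricted maxima are strictly below the joint maximum. Solving $b_C<b<b_F$ for $\tau$ gives \eqref{eq:tau}. That interval is nonempty and positive because $0<b_C<b_F$.

\medskip\noindent\emph{Part (ii).}
For $r>\rb$, \eqref{eq:three} gives $W_O(r)=W_C(r)-(H+\chi\zeta)(1-r)$. Subtracting $W_O(\rb)=W_C(\rb)$ yields
\begin{equation}
 W_O(r)-W_O(\rb)=(r-\rb)\{b-A(r)\}.\label{eq:factor}
\end{equation}
The function $A$ is continuous on $(\rb,1]$ and tends to infinity as $r\downarrow\rb$, so its minimum $b^\dagger$ is attained. The chord slope in \eqref{eq:A} lies strictly between $G'(\rb)$ and $G'(1)$. The last term is nonnegative and vanishes at $r=1$. Therefore $b_C<b^\dagger\leq A(1)<b_F$.

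There is at most one opaque optimum on each side of the threshold. On $[0,\rb]$, the function $W_O$ is strictly concave with derivative $b+\zeta-G'(r)$. It has one maximiser there, which is $\rb$ whenever $b>b_C$. An optimum in $(\rb,1]$ is a local maximiser on $[0,1]$ of the strictly concave function $(b+H)r-G(r)$, so it equals $\RR(b+H)$.

Now use \eqref{eq:factor}. If $b<b^\dagger$, every $r>\rb$ is strictly worse than $\rb$, so the only optimum is the low one. If $b\geq b^\dagger$, the best low coverage is $\rb$, since $b^\dagger>b_C$. For $b>b^\dagger$, a minimiser of $A$ strictly beats it, so the only optimum is the high one. For $b=b^\dagger$, nothing beats $\rb$, and the high coverages that tie with it are exactly the minimisers of $A$. There is thus one such minimiser, $r_h=\RR(b^\dagger+H)$.

\medskip\noindent\emph{Part (iii).}
We have $r^*=\RR(b-\chi\zeta)\in(\rb,1)$ and $r_T=\RR(b)$. Since $b-\chi\zeta<b<b+H$, and $\RR$ increases strictly from $r^*$ until it reaches one,
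\[
 \rb<r^*<r_T\leq\RR(b+H),
\]
with equality only if $r_T=1$. By the proof of part (ii), the opaque optimum is the left end of this chain for $b_C<b<b^\dagger$ and the right end for $b>b^\dagger$. At $b=b^\dagger$ both ends are optimal.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Aumann and Maschler(1995)]{AM}
Aumann, R. J., \& Maschler, M. B. (1995). \emph{Repeated games with incomplete information} (with the collaboration of R. E. Stearns). MIT Press.

\bibitem[Boleslavsky and Cotton(2015)]{BC}
Boleslavsky, R., \& Cotton, C. (2015). Grading standards and education quality. \emph{American Economic Journal: Microeconomics}, 7(2), 248--279.

\bibitem[Dworczak and Kolotilin(2024)]{DK}
Dworczak, P., \& Kolotilin, A. (2024). The persuasion duality. \emph{Theoretical Economics}, 19(4), 1701--1755. arXiv:1910.11392.

\bibitem[Dworczak and Martini(2019)]{DM}
Dworczak, P., \& Martini, G. (2019). The simple economics of optimal persuasion. \emph{Journal of Political Economy}, 127(5), 1993--2048.

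\bibitem[Kamenica and Gentzkow(2011)]{KG}
Kamenica, E., \& Gentzkow, M. (2011). Bayesian persuasion. \emph{American Economic Review}, 101(6), 2590--2615.

\bibitem[Lukyanov and Zolotarev(2026)]{LZ}
Lukyanov, G., \& Zolotarev, M. (2026). Hidden eligibility and the credibility of adoption. arXiv:2609.31744, version dated November 2026.

\bibitem[Mas-Colell et~al.(1995)]{MWG}
Mas-Colell, A., Whinston, M. D., \& Green, J. R. (1995). \emph{Microeconomic theory}. Oxford University Press.

\end{thebibliography}
\end{document}
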